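# Leaky ReLU Two-Layer Networks Beat the Linear Maximum Margin Classifier on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional mixture data, a leaky ReLU two-layer network trained to convergence has a linear decision boundary, which in general differs from that of the hard-margin SVM. We ask which of the two is the better classifier. For isotropic Gaussian mixtures whose dimension is a large constant multiple of the sample size, we compute the test error of every KKT point of the network, at any width, up to an exponentially small correction. A network with equally many positive and negative neurons is strictly better than the SVM, in both the weak and the strong signal regime. For small slopes it removes roughly one half to three quarters of the SVM's excess sample cost. For unbalanced networks we find a sharp threshold. As the signal grows, the ratio of the network's error to the SVM's tends to zero if each sign is carried by more than a fraction $\gamma/(1+\gamma)$ of the neurons, where $\gamma$ is the leaky slope, and to infinity otherwise.

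## 1 Introduction

Hashimoto (2026) proved that gradient descent on a leaky ReLU two-layer network, trained on mixture data, converges in direction to the solution of an explicit convex program. The limit network classifies by the sign of $\langle x,\bar w\rangle$ for a single vector $\bar w$. A linear model trained in the same way converges in direction to the hard-margin SVM $w_{\rm svm}$. Both interpolate, and the Bayes classifier is linear too. **Does the nonlinearity help or hurt?**

Existing network bounds cannot decide this, because they leave a constant in the exponent unspecified. Margin considerations favor the SVM, since $\bar w$ only approximately maximizes the margin (Frei et al., 2023a). We prove that the standard balanced network nevertheless wins. Our results concern $n$ samples in dimension $p$ with $p/n\to\kappa$.

1. For $\kappa$ above a constant, every KKT point of the network is exponentially close to the solution of the convex program (Theorem 4.3). This covers the limit directions of small-step gradient descent from any initialization.
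2. We compute the limiting test error of that solution. For balanced networks it increases strictly with $\gamma$ and tends to the SVM's error as $\gamma\to1$ (Theorems 5.1 and 5.2).
3. Every KKT point of a balanced network therefore beats the SVM (Theorem 6.1).
4. At large signal, a network beats the SVM if and only if $q_\gamma>\gamma$ (Theorem 6.2). This condition on the neuron signs was introduced by Hashimoto (2026) to obtain a closed form for the limit. It turns out to be an exact statistical threshold.

The reason is that the network treats the two classes as two related learning tasks. It fits one linear predictor to each and classifies with their average, which has lower variance than a single predictor fitted to all the data. When $q_\gamma\le\gamma$ and the signal is large, one task becomes redundant and half of the sample is wasted.

## 2 Related Work

**Benign overfitting in leaky ReLU networks.** Frei et al. (2023b) and Xu and Gu (2023) treat nearly orthogonal data, and Hashimoto (2026) adds a strong signal regime. Karhadkar et al. (2024) reach $p\gtrsim n$ for the hinge loss. Tikhomirov (2026) treats deep networks trained on fresh samples, at a separation that is optimal up to a constant. These results do not resolve the constants needed to rank the network against the SVM. Known advantages of networks over linear methods on mixtures, such as Refinetti et al. (2021), use a nonlinear Bayes boundary.

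**Implicit bias.** The convex program and its linear boundary are due to Sarussi et al. (2021) and Frei et al. (2023a). Lyu et al. (2021) show that on samples closed under $(x,y)\mapsto(-x,-y)$, gradient flow from small initialization recovers the SVM itself.

**Exact asymptotics and implicit regularization.** The limiting error of the SVM on Gaussian mixtures is known (Mignacco et al., 2020; Deng et al., 2022). We identify the network's program with a hard-margin version of the multi-task SVM of Evgeniou and Pontil (2004). We analyze it with the multivariate Gaussian min-max theorem (Dhifallah and Lu, 2021; Akhtiamov et al., 2024), which Alrashdi et al. (2026) used to show that combining tasks acts as a regularizer. Related effects are known for averages of least squares fits (LeJeune et al., 2020) and for nonlinear activations in the kernel regime (Montanari and Zhong, 2022).

| Work | Regime (isotropic noise) | Test error of the network |
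|---|---|---|
| Frei et al. (2023b) | $p\gtrsim n^2\log n$ | upper bound |
| Karhadkar et al. (2024) | $p\gtrsim n$ | exponent up to constants |
| Hashimoto (2026) | $p\gtrsim n^3$ or $\Vert\mu\Vert\gtrsim\sqrt n$ | exponent up to constants |
| This work | $p/n\to\kappa\ge C$ | exact up to an exponentially small term |

## 3 Preliminaries

The network is
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle x,w_j\rangle),\qquad \phi(s)=\max\{s,\gamma s\},\qquad \gamma\in(0,1),$$
with fixed $a_j=\pm1/\sqrt m$. Let $q_+,q_->0$ be the fractions of positive and negative $a_j$. The network is *balanced* if $q_+=1/2$. Put
$$M=\begin{pmatrix}q_++\gamma^2q_-&\gamma\\ \gamma&q_-+\gamma^2q_+\end{pmatrix},\qquad q_\gamma=\min\{M_{++},M_{--}\}.$$
Then $q_\gamma>\gamma$ is equivalent to $\min\{q_+,q_-\}>\gamma/(1+\gamma)$.

Gradient descent uses a constant step $\alpha$ on $\mathcal L(W)=\sum_i e^{-y_if(x_i;W)}$, with $\phi'(0)\in[\gamma,1]$. The SVM $w_{\rm svm}$ minimizes $\|w\|$ subject to $y_i\langle x_i,w\rangle\ge1$ for all $i$.

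**Model (G).** The samples are i.i.d. copies of $x=y\mu+z$, where $y$ is uniform on $\{\pm1\}$, $z\sim\mathcal N(0,I_p)$ is independent of $y$, and $\|\mu\|=\theta>0$. We let $n\to\infty$ with $p/n\to\kappa$ and $\gamma,q_+,\theta$ fixed. The width may depend on $n$ arbitrarily.

We write $S=\kappa+\theta^2$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ depend only on $\gamma,q_+$ unless stated otherwise.

**KKT points.** Set $\xi_i=y_ix_i$, $v_j=ma_jw_j$ and $h_{ij}=\langle\xi_i,v_j\rangle$, and let $\operatorname{av}_j$ denote the average over neurons. Then $\|W\|_F^2=\operatorname{av}_j\|v_j\|^2$. Also $y_if(x_i;W)=\operatorname{av}_j\zeta_{ij}h_{ij}$ for any subgradients $\zeta_{ij}\in\partial\phi(\langle x_i,w_j\rangle)\subset[\gamma,1]$. We call $W$ a *KKT point* of margin maximization if, for some such $\zeta_{ij}$ and some $\lambda_i\ge0$,
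$$v_j=\sum_i\lambda_i\zeta_{ij}\xi_i,\qquad \operatorname{av}_j\zeta_{ij}h_{ij}\ge1,\ \text{ with equality when }\lambda_i>0.\tag{1}$$

**The convex program.** If $h_{ij}>0$, then $\zeta_{ij}=\hat\zeta_{ij}$, where $\hat\zeta_{ij}=1$ for $a_jy_i>0$ and $\hat\zeta_{ij}=\gamma$ otherwise. The limit $\hat W$ in Hashimoto (2026) solves
$$\min\|W\|_F^2\quad\text{subject to}\quad\operatorname{av}_j\hat\zeta_{ij}h_{ij}\ge1\ \text{ for all }i.\tag{2}$$
It satisfies (1) with $\hat\zeta_{ij}$ and multipliers $\hat\lambda_i$. In our regime the $\hat\zeta_{ij}$ need not be subgradients, so $\hat W$ need not be a KKT point.

The neurons of $\hat W$ take two values $\hat v_\pm$, according to the sign of $a_j$. With $\bar w=q_+\hat v_++q_-\hat v_-$,
$$f(x;\hat W)=\phi(q_+\langle x,\hat v_+\rangle)-\phi(-q_-\langle x,\hat v_-\rangle)=\zeta(x)\langle x,\bar w\rangle\quad\text{for some }\zeta(x)\in[\gamma,1].\tag{3}$$

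**Overhead.** Let $\operatorname{Err}$ be the test error and $\Phi$ the standard normal distribution function. For a classifier with error in $(0,1/2)$, define its *overhead* $\Pi$ by
$$\operatorname{Err}=\Phi\Big(-\frac{\theta^2}{\sqrt{\theta^2+\kappa(1+\Pi)}}\Big).\tag{4}$$
The error increases strictly with $\Pi$. The value $\Pi=0$ is attained by the sample mean of the $\xi_i$, which is asymptotically optimal when $\mu$ has a uniformly random direction (Lelarge and Miolane, 2019; Mignacco et al., 2020). Thus overhead $\Pi$ means performing like the optimal rule on $n/(1+\Pi)$ samples.

## 4 Limit Directions of Gradient Descent

We first give a deterministic result. Let $K=(\langle\xi_i,\xi_k\rangle)_{i,k}$.

**Assumption 4.1 (Positive Correlation up to a Small Operator).** We have $K\succeq\frac p2I$ and $K=pI+P+E$, where $P$ has nonnegative entries and $\|E\|\le\gamma^3p/22$.

Write $\hat c_j=(\hat\lambda_i\hat\zeta_{ij})_{i\le n}$ and $b_i=\max_j|(E\hat c_j)_i|$. These quantities depend only on the convex program.

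**Theorem 4.2 (Stability of KKT Points).** *Under Assumption 4.1, every KKT point satisfies*
$$\|W-\hat W\|_F^2\le\frac{216}{\gamma^4p}\sum_{i=1}^n b_i^2\,\mathbf 1\{b_i>\gamma/4\}.$$

For Gaussian data only an exponentially small fraction of the samples contributes to this sum.

**Theorem 4.3.** *Consider model (G) with $\kappa\ge C$. W.h.p. every KKT point satisfies $\|W-\hat W\|_F\le e^{-cS}$.*

The next statement connects KKT points to training. It follows from Schechtman and Schreuder (2025) once their hypothesis on the margin is verified.

**Proposition 4.4.** *Let the data be linearly separable. For every $W^{(0)}$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the loss tends to zero and every limit point of $W^{(t)}/\|W^{(t)}\|_F$ is a positive multiple of a KKT point.*

The proofs are in Appendix B.

## 5 Classification Error of the Limit Directions

For $g\sim\mathcal N(0,1)$ define
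$$\psi_k(s)=\mathbb E\big[(s-g)^k\mathbf 1\{g<s\}\big],\qquad H(s)=\frac{\psi_2(s)}{\psi_1(s)^2}-1.$$
The function $H$ is positive and strictly decreasing.

**Theorem 5.1 (Limiting Error).** *Consider model (G) with $\kappa>1/2$.*

*(i) In probability, $\Pi(w_{\rm svm})\to\Pi_{\rm svm}:=H(s_1)$, where $s_1$ is the unique solution of*
$$\theta^2\psi_1(s_1)^2+\kappa\psi_2(s_1)=\kappa^2.\tag{5}$$

*(ii) In probability, $\Pi(\hat W)$ converges to the constant $\hat\Pi$ given by (16) in Appendix C.*

*(iii) If $\kappa\ge C$ and $\theta\ge1$, then w.h.p. every KKT point satisfies $|\Pi(W)-\hat\Pi|\le e^{-cS}$.*

Part (i) is the known SVM formula in our parametrization. For balanced networks, $\hat\Pi$ is given by a deformation of (5). Let $\rho=2\gamma/(1+\gamma^2)$.

**Theorem 5.2 (Balanced Networks).** *Let $q_+=1/2$, $\kappa>1/2$ and $\theta>0$. Then $\hat\Pi=H(s)$, where $(\beta,s)$ is the unique solution in $(0,1)\times\mathbb R$ of*
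$$\Big(\frac{1+\beta}2\Big)^2\theta^2\psi_1(s)^2+\frac{1+\beta^2}2\,\kappa\psi_2(s)=\kappa^2,\qquad \frac\beta\rho=1-\frac{(1-\beta^2)\psi_0(s)}{2\kappa}.\tag{6}$$
*The overhead $\hat\Pi$ increases strictly with $\gamma$ and tends to $\Pi_{\rm svm}$ as $\gamma\to1$. For a universal constant $c_0>0$,*
$$\hat\Pi\le\Big(\frac{1+\rho^2}2\Big)^{c_0}\Pi_{\rm svm}.\tag{7}$$
*The ratio $\hat\Pi/\Pi_{\rm svm}$ has the following limits.*

| Regime | Limit | Value at $\gamma=0.01$ |
|---|---|---|
| $\kappa\to\infty$, $\theta\ll\sqrt\kappa$ | $(1+\rho^2)/2$ | 0.50 |
| $\sqrt\kappa\ll\theta\ll\kappa$ | $(1+\rho)^2/4$ | 0.26 |
| $\theta\gg\kappa$ | $(1+\rho)/2$ | 0.51 |

The first change of regime is at $n\|\mu\|^2\asymp p$, the transition found by Hashimoto (2026). The second is at $n\|\mu\|\asymp p$. The proofs are in Appendix C.

## 6 Comparison with the SVM on Gaussian Mixtures

We can now state the main results. By Proposition 4.4, both apply to all limit directions of small-step gradient descent.

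**Theorem 6.1 (Balanced Networks Beat the SVM).** *Consider model (G) with $q_+=1/2$, $\kappa\ge C$ and $\theta\ge1$. W.h.p. every KKT point satisfies*
$$\Pi(W)\le(1-c)\,\Pi(w_{\rm svm}).$$
*In particular, $\operatorname{Err}(w_{\rm svm})-\operatorname{Err}(W)$ stays above a positive number as $n\to\infty$.*

*Balance is necessary for this uniform conclusion. If $q_+\ne1/2$, $\theta\ge1$ is fixed and $\kappa$ is large enough, then w.h.p. every KKT point has larger error than the SVM.*

**Theorem 6.2 (Sharp Threshold).** *Consider model (G) with $\kappa\ge C$. There is $\theta_0=\theta_0(\gamma,q_+,\kappa)$ such that, for each $\theta\ge\theta_0$, w.h.p. every KKT point satisfies*
$$\frac{\operatorname{Err}(W)}{\operatorname{Err}(w_{\rm svm})}\le\exp\Big(-\frac{q_\gamma-\gamma}{3q_\gamma}\cdot\frac\theta{\sqrt{\log\theta}}\Big)\qquad\text{if }q_\gamma>\gamma,$$
$$\frac{\operatorname{Err}(W)}{\operatorname{Err}(w_{\rm svm})}\ge\exp\Big(\frac\theta{5(\log\theta)^{3/2}}\Big)\qquad\text{if }q_\gamma\le\gamma.$$

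For example, take $\gamma=1/4$ and ten neurons. With three negative neurons the error ratio tends to zero as the signal grows. With two it tends to infinity. The proofs are in Appendix D.

## 7 Proof Sketch

**Proof sketch of Theorem 4.3.** The matrix $pI+P$ contributes nonnegative terms to $h_{ij}$, and these are comparable across neurons. So $h_{ij}\le0$ is compatible with margin one only if $E$ has an effect of constant size on sample $i$. Either that effect is already present at $\hat W$, which a leave-one-out argument shows to be rare, or it comes from $W-\hat W$. The second contribution can be absorbed because $\|E\|$ is small.

**Proof sketch of the comparison.** Substitute $u_+=q_+v_++\gamma q_-v_-$ and $u_-=\gamma q_+v_++q_-v_-$. Program (2) becomes
$$\min\ Q(u):=\sum_{y,y'}(M^{-1})_{yy'}\langle u_y,u_{y'}\rangle\quad\text{subject to}\quad\langle\xi_i,u_{y_i}\rangle\ge1,\tag{8}$$
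and $\bar w=(\hat u_++\hat u_-)/(1+\gamma)$. For a balanced network,
$$Q(u)=\frac{\|u_++u_-\|^2}{(1+\gamma)^2}+\frac{\|u_+-u_-\|^2}{(1-\gamma)^2}.\tag{9}$$
As $\gamma\to1$ this is the SVM. As $\gamma\to0$ it decouples, and $\bar w$ is the sum of two independent SVMs, each fitted to half of the vectors $\xi_i\sim\mathcal N(\mu,I_p)$. Each $u_y$ meets its own Gaussian matrix, so a Gaussian comparison reduces (8) to six real variables.

## 8 Discussion

A nonlinear activation can improve an interpolating classifier even when the optimal boundary is linear and the learned one is almost linear. The comparison is between the endpoints of training, and both remain worse than the sample mean.

Our theorems assume isotropic Gaussian noise and clean labels. The constant $C$ is not optimized, and $\alpha_0$ is not explicit. For $1/2<\kappa<C$ we prove the advantage for the convex program only. Whether it holds there for all KKT points remains open.

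## A Comparison with the Existing Results

**Data regime.** Frei et al. (2023a) and Hashimoto (2026) identify the limit with $\hat W$ by proving that all $h_{ij}$ are positive. Their conditions exclude model (G). Theorem 4.2 allows some $h_{ij}$ to be nonpositive and bounds their effect. Within its own regime, Hashimoto (2026) gives more in other respects: anisotropic and heavy-tailed noise, explicit step sizes, and a single limit direction.

**Role of the SVM.** Frei et al. (2023a) and Karhadkar et al. (2024) bound the norm of the learned predictor by a constant multiple of $\|w_{\rm svm}\|$. Such a bound transfers guarantees to the network with a loss, and does not show a gain.

## B Proofs for the Limit Directions

### B.1 Proof of Theorem 4.2

Let $\Delta=\|W-\hat W\|_F$, $c_j=(\lambda_i\zeta_{ij})_i$ and $A_i=p\lambda_i+(P\lambda)_i$. Since $h_{ij}=(Kc_j)_i$ and $P\ge0$ entrywise,
$$\gamma A_i\le h_{ij}-(Ec_j)_i\le A_i,\qquad A_i\ge p\lambda_i.\tag{10}$$
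The same holds with hats. Put
$$d_{ij}=|(E(c_j-\hat c_j))_i|,\qquad \bar d_i=(\operatorname{av}_jd_{ij}^2)^{1/2},\qquad B_i=\{j:h_{ij}\le0\}.$$
Outside $B_i$ we have $\zeta_{ij}=\hat\zeta_{ij}$. For $j\in B_i$, (10) gives
$$\gamma p\lambda_i\le\gamma A_i\le b_i+d_{ij},\qquad|h_{ij}|\le b_i+d_{ij}.\tag{11}$$

By complementary slackness,
$$\Delta^2=\sum_i\operatorname{av}_j(\lambda_i\zeta_{ij}-\hat\lambda_i\hat\zeta_{ij})(h_{ij}-\hat h_{ij})=\sum_i(T_i+\hat T_i),$$
where $T_i=\lambda_i(1-\operatorname{av}_j\zeta_{ij}\hat h_{ij})$ and $\hat T_i=\hat\lambda_i(1-\operatorname{av}_j\hat\zeta_{ij}h_{ij})$. Feasibility of $\hat W$ and of $W$ gives, respectively,
$$T_i\le\lambda_i\operatorname{av}_j\big(|\hat h_{ij}|\mathbf 1_{B_i}\big),\qquad\hat T_i\le\hat\lambda_i\operatorname{av}_j\big(|h_{ij}|\mathbf 1_{B_i}\big).$$

If $T_i>0$ or $\hat\lambda_i>0$, then (10) with hats implies $\gamma^2\hat A_i-b_i\le1$. In that case $|\hat h_{ij}|\le2(1+b_i)/\gamma^2$ and $\hat\lambda_i\le(1+b_i)/(\gamma^2p)$. Together with (11), this yields in all cases
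$$T_i+\hat T_i\le\frac{3(1+b_i)}{\gamma^3p}\operatorname{av}_j\big((b_i+d_{ij})\mathbf 1_{B_i}\big).$$

The margin constraint for $W$ gives $1\le A_i+b_i+\bar d_i$. Hence, by (11), $\gamma\le2b_i+d_{ij}+\bar d_i$ for $j\in B_i$. Set
$$b_i'=b_i\mathbf 1\{b_i>\gamma/4\},\qquad D_{ij}=2b_i'+d_{ij}+\bar d_i.$$
On $B_i$ we get $D_{ij}\ge\gamma/2$, so $b_i+d_{ij}\le\frac32D_{ij}$ and $1+b_i\le3D_{ij}/\gamma$. Therefore
$$T_i+\hat T_i\le\frac{27}{2\gamma^4p}\operatorname{av}_jD_{ij}^2\le\frac{108}{\gamma^4p}\big(b_i'^2+\bar d_i^2\big).$$

Finally, $K\succeq\frac p2I$ gives
$$\sum_i\bar d_i^2\le\|E\|^2\operatorname{av}_j\|c_j-\hat c_j\|^2\le2\|E\|^2\Delta^2/p.$$
The terms $\bar d_i^2$ thus contribute at most $\frac{216}{484}\Delta^2\le\frac12\Delta^2$. Moving them to the left proves the theorem. ∎

### B.2 Proof of Theorem 4.3

**Step 1: the Gram matrix.** Let $e_0=\mu/\theta$ and write $\xi_i=t_ie_0+z_i'$. Here $t_i=\theta+g_i$, the $g_i$ are standard normal, and the $z_i'$ are standard Gaussian in $e_0^\perp$. These variables are independent of each other and of the labels.

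Let $Z$ have rows $z_i'$, so that $K=tt^\top+ZZ^\top$. Let $t^\pm$ be the positive and negative parts of $t$. Since $\mathbb E(t_i^-)^2\le e^{-\theta^2/2}/2$, the law of large numbers and the standard singular value bounds give, w.h.p.,
$$\|g\|^2\le2n,\quad\|t^+\|\le2(1+\theta)\sqrt n,\quad\|t^-\|\le\frac{2\sqrt n}{1+\theta},\quad\|ZZ^\top-pI\|\le3\sqrt{np}.$$
Take $P=|t||t|^\top$. Then
$$\|E\|\le3\sqrt{np}+4\|t^+\|\|t^-\|\le3\sqrt{np}+16n,$$
so Assumption 4.1 holds for $\kappa\ge C$.

For every probability vector $\pi$,
$$\pi^\top K\pi\ge(\theta+\langle g,\pi\rangle)^2+\tfrac p2\|\pi\|^2\ge\tfrac12\theta^2+(\tfrac p2-2n)\|\pi\|^2\ge S/4.$$
By duality, $\|w_{\rm svm}\|^2\le4/S$. The choice $v_j=w_{\rm svm}/\gamma$ is feasible for (2). Hence the solution of (2), on the full sample or any subsample, has $\|v_\pm\|\le L:=C/\sqrt S$.

**Step 2: leaving one out.** A superscript $[i]$ denotes the solution of (2) without sample $i$, with $\lambda_i^{[i]}=0$. Let $\tilde K_{ik}=M_{y_iy_k}K_{ik}$. Then
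$$\lambda^\top\tilde K\lambda=\operatorname{av}_j\Big\|\sum_i\lambda_i\hat\zeta_{ij}\xi_i\Big\|^2\ge\tfrac12\gamma^2p\|\lambda\|^2.$$
The vector $\hat\lambda\ge0$ satisfies $\tilde K\hat\lambda\ge\mathbf 1$ with complementary slackness. So does $\lambda^{[i]}$, after the $i$th right-hand side is lowered by $\varrho_i=(1-(\tilde K\lambda^{[i]})_i)_+$. Thus $\delta=\hat\lambda-\lambda^{[i]}$ satisfies $\delta^\top\tilde K\delta\le\varrho_i\delta_i$, and
$$\|\delta\|\le\frac{2\varrho_i}{\gamma^2p},\qquad\|\hat W-W^{[i]}\|_F^2\le\frac{2\varrho_i^2}{\gamma^2p}.\tag{12}$$

Let $b_i^\circ=\max_j|(Ec_j^{[i]})_i|$. By (10), $\varrho_i\le1+b_i^\circ$. Hence $b_i\le b_i^\circ+\frac\gamma{11}(1+b_i^\circ)$. In particular, $b_i>\gamma/4$ implies $b_i^\circ>\gamma/16$ and $b_i\le4b_i^\circ$.

For $c=c_j^{[i]}$ and $v=v_j^{[i]}$, using $c_i=0$ and $|t|=t+2t^-$,
$$(Ec)_i=\langle z_i',v\rangle-2t_i^-\langle e_0,v\rangle-2|t_i|\langle t^-,c\rangle.$$
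Since $t_i^-\le|g_i|$ and $\|c\|\le L\sqrt{2/p}$, for $p\ge32n$ we obtain
$$b_i^\circ\le\max_\pm|\langle z_i',v_\pm^{[i]}\rangle|+L(1+3|g_i|).$$
With $G(s)=(|s|-\gamma/64)_+^2$, it follows that
$$b_i'^2\le256\Big[G\big(\langle z_i',v_+^{[i]}\rangle\big)+G\big(\langle z_i',v_-^{[i]}\rangle\big)+G\big(L(1+3|g_i|)\big)\Big].\tag{13}$$

**Step 3: averaging.** Project all leave-out vectors onto the ball of radius $L$, which changes nothing on the event of Step 1. By independence and Gaussian tails, each term in the bracket of (13) has mean at most $e^{-cS}$. The average of the third term concentrates by the law of large numbers.

For the other two we use the leave-two-out argument of Rogers and Wagner (1978). Let $Y_i$ be $G(\langle z_i',v_+^{[i]}\rangle)$ minus its expectation over $z_i'$. Define $Y_1'$ like $Y_1$, with sample 2 removed as well. These variables have bounded fourth moments. Also $\mathbb EY_1'Y_2=0$, because $Y_1'$ does not involve $z_2'$.

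Apply (12) to the sample without index 1. The residual of sample 2 is at most $1+\max_\pm|\langle\xi_2,v_\pm^{[1,2]}\rangle|=O_P(1)$. So $\|v_+^{[1]}-v_+^{[1,2]}\|\to0$ in probability. Both vectors are independent of $z_1'$, hence $Y_1-Y_1'\to0$ in probability and in $L^2$. Therefore $\mathbb EY_1Y_2\to0$, and by exchangeability $n^{-1}\sum_iY_i\to0$ in $L^2$. The same holds for $v_-$.

The expectations over $z_i'$ are at most $\mathbb EG(Lg_1)\le e^{-cS}$. Thus $\sum_ib_i'^2\le Cne^{-cS}$ w.h.p., and Theorem 4.2 concludes the proof. ∎

### B.3 Proof of Proposition 4.4

The main theorem of Schechtman and Schreuder (2025) concerns constant-step subgradient descent on the exponential loss, for locally Lipschitz, semialgebraic, positively homogeneous networks. It states that all limit directions are scaled KKT points if the normalized margin has positive lower limit. We verify this condition by combining a perceptron bound (Brutzkus et al., 2018) with a compactness argument in the style of Davis et al. (2020).

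A step moves $v_j$ by $\eta_t\sum_i\pi_i\zeta_{ij}\xi_i$, where $\eta_t=\alpha\mathcal L(W^{(t)})$ and $\pi_i\propto e^{-y_if(x_i;W^{(t)})}$ is a probability vector. Every sum of this form has norm between $b:=\gamma/\|w_{\rm svm}\|$ and $R:=\max_i\|x_i\|$. We have $\sum_t\eta_t=\infty$, since otherwise the iterates are bounded and $\eta_t$ is bounded below.

Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. Let $\Psi(\tau)$ be $\log\mathcal L$ along this path. It is $R^2$-Lipschitz.

*Claim.* There is $\eta_*>0$, independent of the trajectory, such that $\Psi(\tau+1)\le\Psi(\tau)-b^2/2$ whenever all steps meeting $[\tau,\tau+1]$ last at most $\eta_*$.

Otherwise, take counterexamples shifted to $[0,1]$ whose step durations tend to zero. Along a subsequence:

- the increments $v_j(\tau)-v_j(0)$ converge uniformly to some $V_j(\tau)$;
- the weights $\pi(\tau)$ converge uniformly;
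- the values $h_{ij}(0)$ converge in $[-\infty,\infty]$;
- the slopes $\zeta_{ij}(\cdot)$ converge weak-$*$.

In the limit, $\dot V_j=\sum_i\pi_i\zeta_{ij}\xi_i$. Where the limiting $h_{ij}$ is nonzero, $\zeta_{ij}$ is the true slope. Almost everywhere on $\{h_{ij}=0\}$ we have $\langle\xi_i,\dot V_j\rangle=0$. So the limiting increment of the $i$th margin has derivative $\operatorname{av}_j\zeta_{ij}\langle\xi_i,\dot V_j\rangle$ almost everywhere. The limiting increment of $\Psi$ then has derivative
$$-\sum_i\pi_i\operatorname{av}_j\zeta_{ij}\langle\xi_i,\dot V_j\rangle=-\operatorname{av}_j\|\dot V_j\|^2\le-b^2,$$
a contradiction. This proves the claim.

Take $\alpha_0=\eta_*e^{-\Psi(0)-R^2}$. By induction on the integer $k$, we have $\Psi(k)\le\Psi(0)-kb^2/2$, and all steps starting in $[0,k+1]$ last at most $\eta_*$. The smallest margin is at least $-\Psi(\tau)\ge b^2\tau/2-O(1)$, while the norm is at most $R\tau+O(1)$. The normalized margin therefore has positive lower limit. ∎

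## C Proof of Theorems 5.1 and 5.2

We use the identities $\psi_1'=\psi_0$, $\psi_2'=2\psi_1$ and $\psi_2=s\psi_1+\psi_0$.

**Lemma C.1.** *As $s\to\infty$, $\psi_1^2\sim\psi_2\sim s^2$ and $H\sim s^{-2}$. As $s\to-\infty$,*
$$|s|\sim\sqrt{2\log(1/\psi_1)},\qquad H\sim\frac2{|s|\psi_1},\qquad\frac{d(\psi_2/\psi_1)}{d\log\psi_1}\sim\frac2{|s|^3}.$$
*Moreover, $-d\log H/d\log\psi_1^2\ge c_0$ on $\mathbb R$ for a universal $c_0>0$.*

*Proof.* As $s\to\infty$, $(s-g)_+$ has mean asymptotic to $s$ and variance tending to one. As $s\to-\infty$,
$$\psi_k(s)=\Phi'(s)\int_0^\infty x^ke^{-|s|x-x^2/2}\,dx=\frac{k!\,\Phi'(s)}{|s|^{k+1}}\Big(1-\frac{(k+1)(k+2)}{2s^2}+O(s^{-4})\Big).$$
This gives the three asymptotics, the last because the derivative equals $(2-\psi_0\psi_2/\psi_1^2)\psi_1/\psi_0$. Finally,
$$-\frac{d\log H}{d\log\psi_1^2}=\frac{\psi_0\psi_2-\psi_1^2}{\psi_0(\psi_2-\psi_1^2)}.$$
This function is continuous, and positive by Cauchy–Schwarz. It tends to $1$ at $+\infty$ and to $1/2$ at $-\infty$, so it is bounded below. ∎

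### C.1 The limit program

Let $F(a,\sigma)=(\mathbb E(a-\sigma g)_+^2)^{1/2}$. This function is convex, positively homogeneous, nondecreasing in $\sigma\ge0$, and at least $a$. Give $\mathbb R^3$ an orthonormal basis $e_0,e_+,e_-$, and write $U_{y,k}=\langle U_y,e_k\rangle$. Consider
$$\min_{U_\pm\in\mathbb R^3}Q(U)\quad\text{subject to}\quad F(1-\theta U_{y,0},\|U_y\|)\le\sqrt{2\kappa}\,U_{y,y},\qquad y=\pm.\tag{14}$$
The left side of each constraint is always positive. For $\kappa>1/2$, taking $U_+=U_-$ to be a large multiple of $e_++e_-$ is feasible, because $F(1,\sigma)/\sigma\to2^{-1/2}$. Hence (14) has a unique solution $U$. Put $\bar U=U_++U_-$.

**Lemma C.2.** *W.h.p. (8) is feasible. In probability, $\langle\hat u_++\hat u_-,e_0\rangle\to\bar U_0$ and $\|\hat u_++\hat u_-\|\to\|\bar U\|$. The analogous statement holds for $w_{\rm svm}$, with the limit program*
$$\min_{V\in\mathbb R^2}\|V\|^2\quad\text{subject to}\quad F(1-\theta V_0,\|V\|)\le\sqrt\kappa\,V_1.$$

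*Proof.* Condition on the labels and on $t$, and let $n_y$ be the class sizes. For a compact set $\mathcal U$ of pairs define
$$\mathcal P(\mathcal U)=\min_{u\in\mathcal U}\max_\lambda\sum_yn_y^{-1/2}\sum_{i:y_i=y}\lambda_i(1-\langle\xi_i,u_y\rangle),$$
where each block $\lambda_y$ is nonnegative with norm at most one. This quantity is nonnegative, and it vanishes exactly when $\mathcal U$ contains a feasible point of (8).

Let $\mathcal A(\mathcal U)$ be obtained by replacing each Gaussian form $\lambda_y^\top Z_yu_y^\perp$ with $\|u_y^\perp\|\langle g_y',\lambda_y\rangle+\|\lambda_y\|\langle g_y'',u_y^\perp\rangle$, where $g_y',g_y''$ are independent standard Gaussian vectors. The multivariate Gaussian min-max theorem (Dhifallah and Lu, 2021; Akhtiamov et al., 2024) states that, for every real $a$,
$$\mathbb P(\mathcal P<a)\le4\,\mathbb P(\mathcal A\le a),\qquad\text{and}\qquad\mathbb P(\mathcal P>a)\le4\,\mathbb P(\mathcal A\ge a)\ \text{ if $\mathcal U$ is convex}.$$

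Identify $e_\pm$ with the Gram–Schmidt orthonormalization of $g_\pm''$. Then $\|n_y^{-1/2}g_y''-\sqrt{2\kappa}\,e_y\|\to0$. Maximize over $\lambda$, and apply the law of large numbers uniformly in the two bounded parameters $u_{y,0}$ and $\|u_y^\perp\|$. Uniformly on bounded sets, this gives
$$\mathcal A(\mathcal U)=\min_{u\in\mathcal U}\sum_y\Big(F(1-\theta u_{y,0},\|u_y\|)-\sqrt{2\kappa}\langle u_y,e_y\rangle+o_P(1)\Big)_+.$$

Projection onto $\operatorname{span}(e_0,e_+,e_-)$ increases neither $Q$ nor $\|u_y\|$. So $U$ also solves (14) posed in $\mathbb R^p$, and every feasible $u$ satisfies $Q(u-U)\le Q(u)-Q(U)$.

Let $\mathcal U_\epsilon=\{Q\le Q(U)+\epsilon\}$. It contains a slight dilation of $U$, which is strictly feasible for (14). Hence $\mathcal A(\mathcal U_\epsilon)=0$ w.h.p. Letting $a\downarrow0$ in the second comparison gives $\mathcal P(\mathcal U_\epsilon)=0$ w.h.p. Thus $\hat u\in\mathcal U_\epsilon$.

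Now restrict $\mathcal U_\epsilon$ to the pairs for which one of the two statistics in the lemma is at least $\delta$ away from its claimed limit. For small $\epsilon$, this set contains no feasible point of (14). It is invariant under rotations fixing $e_0$, so the minimum above without the $o_P(1)$ term can be computed in five dimensions. By compactness it is a positive constant. The first comparison gives $\mathcal P>0$ on this set w.h.p., so $\hat u$ lies outside it.

The SVM is the same argument with a single block of size $n$. ∎

### C.2 Proof of Theorem 5.1

Put $\sigma_y=\|U_y\|>0$, $s_y=(1-\theta U_{y,0})/\sigma_y$ and $F_y=\sigma_y\sqrt{\psi_2(s_y)}$. At this point the partial derivatives of $F$ are
$$\partial_aF=r_y:=\frac{\psi_1(s_y)}{\sqrt{\psi_2(s_y)}},\qquad\partial_\sigma F=\frac{\psi_0(s_y)}{\sqrt{\psi_2(s_y)}}.$$
Slater's condition holds. Let $\nu_y\ge0$ be the multipliers for the objective $Q/2$, and set
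$$\Lambda_y=\nu_yr_y,\qquad\chi_y=\nu_y\psi_0(s_y)/F_y,\qquad N=(M^{-1}+\operatorname{diag}\chi)^{-1}.$$
The entries of $N$ are positive, since $M^{-1}$ has negative off-diagonal entries.

Stationarity is the first identity below. It shows that $U_{y,y}>0$ forces $\nu_y>0$. So both constraints are tight, which gives the other two identities:
$$U_y=\sum_{y'}N_{yy'}\Lambda_{y'}\Big(\theta e_0+\frac{\sqrt{2\kappa}}{r_{y'}}e_{y'}\Big),\qquad\sigma_y\psi_1(s_y)=2\kappa N_{yy}\Lambda_y,\qquad\chi_yN_{yy}=\frac{\psi_0(s_y)}{2\kappa}.\tag{15}$$

**Parts (i) and (ii).** A linear classifier at angle $\vartheta<\pi/2$ from $\mu$ has error $\Phi(-\theta\cos\vartheta)$. By (4), it has $\kappa(1+\Pi)=\theta^2\tan^2\vartheta$. Lemma C.2 and (15) therefore give (ii), with
$$1+\hat\Pi=2\sum_y\omega_y^2\,(1+H(s_y)),\qquad\omega_y=\frac{(N\mathbf 1)_y\Lambda_y}{\sum_{y'}(N\mathbf 1)_{y'}\Lambda_{y'}}.\tag{16}$$
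For the SVM, stationarity makes $V$ a positive multiple of $\big(\theta\psi_1(s_1)/\sqrt{\psi_2(s_1)},\sqrt\kappa\big)$. Tightness of the constraint is then (5), and the overhead is $H(s_1)$.

**Part (iii).** We first need polynomial lower bounds. From $N_{yy}(N^{-1})_{yy}\ge1$ and (15), for $\kappa\ge1$,
$$N_{yy}\ge\frac1{2(M^{-1})_{yy}},\qquad\text{and hence}\qquad\chi_y\le\frac{C\psi_0(s_y)}\kappa.\tag{17}$$
Pairing the stationarity condition with $U$ and using Euler's identity for $F$ gives $\Lambda_++\Lambda_-=Q(U)$. The constraints give $1\le\theta U_{y,0}+\sqrt{2\kappa}\,U_{y,y}\le\sqrt{2S}\,\sigma_y$, so $Q(U)\ge c/S$.

Thus $\bar U_0\ge c\theta Q(U)$, while $\|\bar U\|\le C\sqrt{Q(U)}$. Let $\Gamma=\langle\bar w,\mu\rangle/\|\bar w\|$. As $\theta\ge1$, w.h.p.
$$\|\bar w\|\ge c/S,\qquad c/\sqrt S\le\Gamma\le\sqrt S.$$

Let $W$ be a KKT point, and let $\eta=e^{-cS}$ be the bound of Theorem 4.3. Then
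$$|f(x;W)-f(x;\hat W)|\le\operatorname{av}_j|\langle v_j-\hat v_j,x\rangle|.$$
The right side is $\eta$-Lipschitz in $x$, and its mean given $y$ is at most $\eta(\theta+1)$. By Gaussian concentration it is at most $3S\eta$, except with probability $e^{-S^2/2}$. With $\eta'=3S\eta/(\gamma\|\bar w\|)$, (3) gives
$$\Phi(-\Gamma-\eta')-e^{-S^2/2}\le\operatorname{Err}(W)\le\Phi(-\Gamma+\eta')+e^{-S^2/2}.$$
For large $S$, we have $\Phi'\ge e^{-S}$ within distance one of $-\Gamma$. So $\operatorname{Err}(W)=\Phi(-\Gamma')$ with $|\Gamma'-\Gamma|\le e^{-cS}$, after decreasing $c$.

The overhead equals $(\theta^4/\Gamma^2-\theta^2)/\kappa-1$. Its derivative in $\Gamma$ is polynomially bounded in $S$ on this range. Together with (ii), this proves (iii). ∎

### C.3 Proof of Theorem 5.2

**The equations.** By symmetry and uniqueness, $s_y,\Lambda_y,\chi_y$ do not depend on $y$. The matrix $M^{-1}$ has diagonal entries $A$ and off-diagonal entries $-\rho A$, for some $A>0$. With $\beta=\rho A/(A+\chi)\in(0,\rho)$,
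$$N=\frac1{(A+\chi)(1-\beta^2)}\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}.$$
The third identity in (15) is now the second equation of (6). The first identity gives
$$\sigma^2=N_{++}^2\Lambda^2\big[(1+\beta)^2\theta^2+2\kappa(1+\beta^2)/r^2\big].$$
Inserting this into the square of the second identity gives the first equation of (6). By (16), $\hat\Pi=H(s)$.

**Monotonicity and uniqueness.** The first equation of (6) determines $s$ as a strictly decreasing function of $\beta$. The second then determines $\rho$. So the map $\gamma\mapsto\beta=U_{+,-}/U_{+,+}$ is injective. It is continuous, since the feasible set of (14) does not depend on $\gamma$ and the objective is strongly convex.

As $\gamma\to0$, $\beta<\rho\to0$. As $\gamma\to1$, $Q(U)$ stays bounded because there is a feasible point with $U_+=U_-$. By (9), $U$ stays bounded and $\sqrt2(1-\beta)U_{+,+}=\|U_+-U_-\|\to0$. Since $U_{+,+}=F_+/\sqrt{2\kappa}$ is bounded below, $\beta\to1$.

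The map is therefore an increasing bijection of $(0,1)$. This proves uniqueness in (6) and strict monotonicity of $\hat\Pi$. At $\beta=1$ the first equation is (5), so $\hat\Pi\uparrow\Pi_{\rm svm}$.

**The uniform gap.** Both coefficients in the first equation of (6) are at most $\bar\rho=(1+\rho^2)/2$. Hence
$$\bar\rho\,\psi_1(s)^2\big[\theta^2+\kappa(1+H(s))\big]\ge\kappa^2=\psi_1(s_1)^2\big[\theta^2+\kappa(1+H(s_1))\big].$$
As $H(s)<H(s_1)$, we get $\psi_1(s)^2\ge\psi_1(s_1)^2/\bar\rho$. Integrating the last inequality of Lemma C.1 proves (7).

**The three limits.** Suppose $\kappa\to\infty$ and $\theta\ll\kappa$. Then $\beta\to\rho$ and $s,s_1\to\infty$. By Lemma C.1,
$$\frac{\hat\Pi}{\Pi_{\rm svm}}\sim\frac{s_1^2}{s^2}\sim\frac{\frac14(1+\rho)^2\theta^2+\frac12(1+\rho^2)\kappa}{\theta^2+\kappa}.$$
Suppose instead $\theta\gg\kappa$. Then $s,s_1\to-\infty$ and again $\beta\to\rho$. So $\psi_1(s_1)\sim\kappa/\theta$ and $\psi_1(s)\sim\frac2{1+\rho}\kappa/\theta$. Lemma C.1 gives the ratio $(1+\rho)/2$. ∎

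## D Proof of Theorems 6.1 and 6.2

### D.1 Proof of Theorem 6.1

We first show that $\Pi_{\rm svm}\ge1/(3\kappa)$. If $s_1<0$, then $H(s_1)>H(0)=\pi-1$. If $s_1\ge0$, the variance $\psi_2-\psi_1^2$ at $s_1$ exceeds $1/3$, since it is increasing and equals $\frac12-\frac1{2\pi}$ at zero. Also $\psi_1^2\le\psi_2\le\kappa$ by (5). This proves the bound.

By Theorem 5.1(iii) and (7), w.h.p. every KKT point of a balanced network satisfies
$$\Pi(W)\le\big(\bar\rho^{\,c_0}+3\kappa e^{-c\kappa}\big)\Pi_{\rm svm}.$$
For $\kappa\ge C$ the factor is bounded away from one. Theorem 5.1(i) gives the first assertion.

For the second, fix $\theta$ and let $\kappa\to\infty$. The pair $2e_y/\sqrt\kappa$ is feasible for (14), so $U\to0$. Hence $s_y\to\infty$ and $\sigma_y\psi_1(s_y)\to1$. By (17), $N\to M$. By (15) and (16), $\omega_y$ converges to weights proportional to $1+\gamma/M_{yy}$, and
$$\lim\hat\Pi=\lim(\omega_+-\omega_-)^2.$$
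This is positive when $q_+\ne1/2$, whereas $\Pi_{\rm svm}\to0$. Theorem 5.1(iii) completes the proof. ∎

### D.2 Proof of Theorem 6.2

Fix $\kappa$ and let $\theta\to\infty$ in the deterministic limits. Constants may now depend on $\kappa$. Put $T=\kappa(1+\hat\Pi)$ and $T_\kappa=\kappa(1+\Pi_{\rm svm})$. By (5) and Lemma C.1,
$$\psi_1(s_1)\sim\kappa/\theta,\qquad T_\kappa\sim\theta\sqrt{2/\log\theta}.$$
For $0\le T=o(\theta)$, Mills' ratio gives
$$\log\Phi\big(-\theta^2/\sqrt{\theta^2+T}\big)=\log\Phi(-\theta)+T/2+o(1).$$
In both cases below we show $T=O(T_\kappa)$. By Theorem 5.1, w.h.p. every KKT point then satisfies
$$\log\frac{\operatorname{Err}(W)}{\operatorname{Err}(w_{\rm svm})}=\frac{T-T_\kappa}2+O(1).\tag{18}$$

**Case $q_\gamma>\gamma$.** The vector
$$\ell=M^{-1}\mathbf 1=(M_{--}-\gamma,\ M_{++}-\gamma)/\det M$$
is positive. So $(e_0,e_0)$ is the unique minimizer of $Q$ among pairs whose $e_0$-coordinates are at least one.

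For fixed $\epsilon>0$, the pair $((1+\epsilon)e_0+\epsilon e_y)/\theta$ is feasible for (14) when $\theta$ is large, since $F(-\epsilon,O(1/\theta))$ is exponentially small. Hence $\limsup Q(\theta U)\le Q(e_0,e_0)$. Also $\theta U_{y,0}\ge1-\sqrt{2\kappa}\,\sigma_y=1-o(1)$. It follows that $\theta U_y\to e_0$.

Tightness gives $\sqrt{\psi_2(s_y)}=\sqrt{2\kappa}\,U_{y,y}/\sigma_y\to0$. So $s_y\to-\infty$, and $N\to M$ by (17). From (15) and (16),
$$\theta^2\Lambda_y\to\ell_y,\qquad\psi_1(s_y)\sim\frac{2\kappa M_{yy}\ell_y}\theta,\qquad\omega_y\to\omega_y^*:=\frac{(M_{yy}+\gamma)\ell_y}2.$$
Lemma C.1 and (16) now yield
$$\frac T{T_\kappa}\to\sum_y\frac{(\omega_y^*)^2}{M_{yy}\ell_y}=\sum_y\omega_y^*\,\frac{M_{yy}+\gamma}{2M_{yy}}\le1-\frac{q_\gamma-\gamma}{2q_\gamma}.$$
Since $\sqrt2/4>1/3$, (18) gives the first bound.

**Case $q_\gamma\le\gamma$.** By symmetry assume $M_{--}\le\gamma$, and set $a=\gamma/M_{--}\ge1$. Completing the square,
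$$Q(U)=\frac{\|U_-\|^2}{M_{--}}+(M^{-1})_{++}\|U_+-aU_-\|^2.$$
If the constraint for $y=+$ is dropped from (14), the minimizer is $U^\circ=(aV,V)$. Here $V\in\operatorname{span}(e_0,e_-)$ solves the SVM limit program at ratio $2\kappa$, which corresponds to half of the sample.

The angle between $V$ and $e_0$ tends to zero, and $(1-\theta V_0)/\|V\|\sim-\sqrt{2\log\theta}$. So $\theta V\to e_0$, and $\theta V_0>1$ for large $\theta$.

Let $d=\theta^{-2}((\log\theta)e_0+e_+)$. The pair $(aV+d,V)$ is feasible for (14) when $\theta$ is large, because
$$F\big(-\theta^{-1}\log\theta,\ C/\theta\big)\le e^{-c\log^2\theta}\le\sqrt{2\kappa}\,\theta^{-2}.$$
Since $U$ is feasible for the relaxed problem,
$$Q(U-U^\circ)\le Q(U)-Q(U^\circ)\le C\|d\|^2.$$
Thus $\bar U=(1+a)V+O(\theta^{-2}\log\theta)$. Comparing tangents gives $\sqrt T=\sqrt{T_{2\kappa}}+O(\log\theta)$, and so
$$T=T_{2\kappa}+O(\sqrt\theta\log\theta).$$

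It remains to compare $T_{2\kappa}$ with $T_\kappa$. Equation (5) gives $\psi_2(s_1)/\psi_1(s_1)=T_\kappa/\sqrt{\theta^2+T_\kappa}$. Hence
$$T_\kappa=\theta\,\psi_2(s_1)/\psi_1(s_1)+o(1).$$
Doubling $\kappa$ raises $\log\psi_1(s_1)$ by $\log2+o(1)$. By Lemma C.1,
$$T_{2\kappa}-T_\kappa\sim\frac{2\theta\log2}{(2\log\theta)^{3/2}}.$$
This dominates $\sqrt\theta\log\theta$. Since $2^{-3/2}\log2>1/5$, (18) gives the second bound. ∎
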